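# Dimension-Free Robustness Guarantees for Separated, Well-Connected Density Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for density clustering under adversarial contamination deteriorate quickly with the dimension $D$. We show that this can be avoided when error is measured in excess mass. Consider a bounded Hölder density on $[0,1]^D$ whose clusters at a given level are $\Delta$ apart, have excess mass at least $w$, and have Poincaré constants at most $\kappa\Delta^2$, where $\kappa\ge1$. We give an algorithm that withstands the insertion and deletion of any fraction $E\le cw/\kappa$ of the sample. It finds the number of clusters and recovers them with error $C\kappa E+\eta$, where $c$ and $C$ are universal constants and $\eta>0$ is a chosen accuracy. It is not told $E$. For fixed $\eta$ and fixed regularity parameters, its sample size and running time are polynomial in $D$. Lower bounds show that in general neither $w/\kappa$ nor $\kappa E$ can be improved by more than a constant factor, and that the degree of the polynomial has the right dependence on $\eta$ up to logarithms.

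## 1 INTRODUCTION

Density clustering defines clusters as the connected components of the region where the density exceeds a level $\lambda$ [12]. The definition prescribes neither their shapes nor their number, which explains the popularity of procedures such as DBSCAN [10]. It also makes the clusters look fragile. A thin chain of inserted points joins two of them, and a thin layer of deleted points divides one.

Jiang, Jang and Nachum [14] asked how much adversarial contamination density clustering can withstand. For a procedure called Robust DBSCAN, they bounded the Hausdorff error caused by inserting an $E$-fraction of points by $O(E^{\alpha/(\beta\alpha+\beta D)})$. Here $\alpha$ and $\beta$ are regularity exponents and $D$ is the dimension. The bound is informative only when $E$ is exponentially small in $D$. The tuning requires knowledge of $E$, and deletions were studied only in experiments. In contrast, robust mean estimation can be done in polynomial time with a contamination error that does not depend on the dimension [8].

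We prove a guarantee of this second kind for density clustering. We assume that the density is bounded and $\alpha$-Hölder on the unit cube, that its clusters are $\Delta$ apart, and that each has mass at least $w$ above the level $\lambda$. We also assume that each cluster has Poincaré constant at most $\kappa\Delta^2$, with $\kappa\ge1$. This quantifies connectedness and does not require convexity. The error is the integral of $|f-\lambda|$ over the wrongly clustered region.

Our main result (Theorem 3) allows both insertions and deletions. If $E\le cw/\kappa$, our algorithm returns the right number of clusters and has error at most
$$C\kappa E+\eta .$$
The constants $c$ and $C$ do not depend on the dimension, the smoothness, the density bound or the number of clusters. The algorithm needs the regularity parameters, but neither $E$ nor the number of clusters. With those parameters fixed, it needs $D^{O(\eta^{-2/\alpha}\log^2(1/\eta))}$ samples and runs in time polynomial in the sample size. It can also be made differentially private.

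We then prove lower bounds for all large $\kappa$ and small $w$, at fixed values of the level, separation, density bound and Hölder constant. No estimator tolerates a fraction $Cw/\kappa$, and none has error below $c\min(\kappa E,1)$ (Theorem 5). For small $\eta$ and large $D$, error $\eta$ requires $D^{\Omega(\eta^{-2/\alpha})}$ samples even without contamination (Theorem 4). Optimal robustness and computational efficiency together therefore cost at most logarithmic factors in the sample exponent.

Both the new algorithm and the change of error measure are necessary. On a two-cluster density covered by our theorem, large-sample Robust DBSCAN fails at a contamination fraction $(C/D)^{D/2}$ however it is tuned. A similarly small fraction prevents every estimator from being accurate in Hausdorff distance over our class (Section 5).

## 2 ALGORITHM

Let $Q=[0,1]^D$ with $D\ge2$, and let $X$ consist of $n$ i.i.d. samples from a density $f$ on $Q$. Integrals and $L^p$ norms use Lebesgue measure on $Q$ unless another measure is shown. For a vector-valued map, $|\nabla\phi|$ is the Frobenius norm of the Jacobian. The nuclear norm is $\|\cdot\|_*$. The letters $c,C$ denote positive universal constants.

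**Definition 1 (Contamination).** A nonempty multiset $X'\subset Q$ is an *$E$-contamination* of $X$ if it is obtained by deleting at most $En$ points and inserting at most $En$ points. The adversary may know $f$ and $X$, but not the random bits of the algorithm.

**Definition 2 (Clusters and error).** Fix $\lambda\ge0$. The clusters $\mathcal C=\{C_1,\dots,C_m\}$ are the connected components of $L=\{f>\lambda\}$. For disjoint sets $\widehat{\mathcal C}=\{\widehat C_1,\dots,\widehat C_m\}$, let
$$\operatorname{err}(\widehat{\mathcal C})=\min_{\sigma}\sum_{j=1}^m\int_{C_j\triangle\widehat C_{\sigma(j)}}|f-\lambda|,$$
where $\sigma$ ranges over permutations. The error is infinite if $|\widehat{\mathcal C}|\ne m$.

This is the excess-mass loss of level-set estimation [22, 24], applied to each cluster.

For $k\in\mathbb N_0^D$, let $\psi_k(x)=\prod_{i:k_i>0}\sqrt2\cos(\pi k_ix_i)$. These functions form an orthonormal basis of $L^2(Q)$. Let $\mathcal V_T$ be the span of those with $|k|^2\le T$. A product of two elements of $\mathcal V_T$ lies in $\mathcal V_{4T}$.

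The algorithm receives $\lambda$, the parameters $K,C_\alpha,\alpha,\Delta,w,\kappa$ of Section 3.1, a tolerance $\zeta\in(0,1/2]$ and a confidence parameter $\delta\in(0,1/2)$. Let $J$ be the least power of two with $J\ge\log_2(1+K/\zeta)$, and set
$$t=\min\Big\{1,\Big(\frac{\zeta}{2C_\alpha}\Big)^{2/\alpha},\Big(\frac{\zeta\Delta}{K}\Big)^2\Big\},\qquad T=\Big\lceil\frac Jt\log\frac{4K}{\zeta}\Big\rceil,$$
$$R=\min\{(2D+2)^{2T},(4\sqrt T+2)^{D/2}\},\qquad \tau=\frac{\zeta}{8R},\qquad n_0=\Big\lceil\frac{CK^2R^2}{\tau^2}\log\frac2\delta\Big\rceil .$$
Let $\Psi=(\psi_k)_{|k|^2\le4T}$. It has at most $\min\{(D+1)^{4T},(2\sqrt T+1)^D\}\le R^2$ entries, and each satisfies $\psi_k^2\le2^{\min(4T,D)}$. Hence $|\Psi(x)|\le R$. With $\gamma=e^{-tT/J}$, these choices give
$$\gamma\le\frac{\zeta}{4K},\qquad 2K\gamma+4\tau R\le\zeta. \tag{1}$$

The first stage keeps as much of the data as possible, subject to the retained part having approximately the moments of a function with values in $[0,K]$.

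> **Algorithm 1: Moment trimming**
>
> **Input:** $X'$, with empirical probability measure $P'$.
>
> 1. Draw $n_0$ uniform points in $Q$, with empirical probability measure $P^U$.
> 2. Among measures $0\le\omega\le P'$ and $0\le\omega'\le KP^U$ with $|\int\Psi\,d\omega-\int\Psi\,d\omega'|\le2\tau$, maximize $\omega(Q)$ to within $\zeta$.
> 3. **Return** $\widehat f=\sum_{|k|^2\le4T}e^{-t|k|^2}\big(\int\psi_k\,d\omega\big)\psi_k$.

This estimate will be accurate in $L^1$, but that alone does not control the components of $\{\widehat f>\lambda\}$. The second stage finds an embedding that contracts each true cluster and keeps different clusters apart.

For a positive semidefinite matrix $M$ with eigenvalues $e_i$, put $S(M)=\sum_i\min\{e_i,\sqrt{we_i}\}$. For a weight $g\ge0$ and a vector-valued Lipschitz map $\phi$, put
$$M_g(\phi)=\int\phi\phi^\top g,\qquad \mathcal E_g(\phi)=\kappa\Delta^2\int|\nabla\phi|^2g,$$
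$$\mathcal P(\phi)=K\int\Big[(|\phi|^2-1)_++\kappa\big(\Delta^2|\nabla\phi|^2-16\big)_+\Big],$$
$$\Phi_g(\phi)=S(M_g(\phi))-6\mathcal E_g(\phi)-7\mathcal P(\phi).$$

The first term of $\Phi_g$ rewards spreading the mass over many orthogonal directions. The second charges for variation where there is mass, so cutting a light bridge is cheap. The third charges for steep slopes everywhere, so that $\phi$ cannot cheaply jump across a thin layer emptied by the adversary.

> **Algorithm 2: Slope-limited clustering**
>
> **Input:** $\widehat f$. Set $g=\min\{(\widehat f-\lambda)_+,K\}$ and $r=1/50$.
>
> 1. Maximize $\Phi_g(\phi)$ to within $\zeta$ over $\phi=W\Psi$, where $W$ is a matrix with $\|W\|_F\le1$. Set $\bar\phi=\phi/\max(1,|\phi|)$.
> 2. Draw $n_1=\lceil CK^2w^{-2}\log(2/(w\delta))\rceil$ fresh uniform points $y_i$. Place weight $g(y_i)/n_1$ at $\bar\phi(y_i)$.
> 3. Call $\bar\phi(y_i)$ a *core-point* if the closed ball of radius $2r$ around it has weight at least $w/2$.
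> 4. Join core-points at distance at most $6r$. Choose one point $z_j$ from each component.
> 5. **Return** the sets $\widehat C_j=\{x:\widehat f(x)>\lambda\text{ and }z_j\text{ is the chosen point nearest to }\bar\phi(x)\}$, breaking ties by index.

## 3 ROBUSTNESS

We show that Algorithm 1 turns contamination into a proportional $L^1$ error, and that Algorithm 2 turns $L^1$ error into a proportional clustering error.

### 3.1 Regularity Assumptions

Let $\rho=(f-\lambda)_+$. Write $w_j=\int_{C_j}\rho$ for the excess mass of $C_j$, and $\pi_j$ for the probability measure with density $\rho 1_{C_j}/w_j$.

**Assumption 1 (Smoothness).** We have $f\le K$ and $|f(x)-f(y)|\le C_\alpha|x-y|^\alpha$ on $Q$, where $0<\alpha\le1$.

**Assumption 2 (Separation and mass).** The set $L$ is nonempty, distinct clusters are at distance at least $\Delta>0$, and $w_j\ge w>0$ for all $j$.

**Assumption 3 (Connectivity).** There are $\kappa\ge1$ and $s\ge0$ such that, for every $j$ and every Lipschitz $u:Q\to[-1,1]$,
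$$\operatorname{Var}_{\pi_j}(u)\le\kappa\Delta^2\int|\nabla u|^2d\pi_j+s .$$

For $s=0$ this is the Poincaré inequality. For $s>0$ it is a weak Poincaré inequality [26], which holds with some finite $\kappa$ whatever the shapes of the clusters. Indeed, take a connected finite union of open balls, with closure inside $C_j$, that has $\pi_j$-mass at least $1-s/4$. An ordinary Poincaré inequality holds there, and the remainder contributes at most $s$.

**Remark 1.** Here are two cases in which $s=0$ and $\kappa$ is independent of $D$.

First, $f$ may depend on an unknown set of coordinates through a fixed low-dimensional density whose clusters satisfy a Poincaré inequality, such as moons or rings. The remaining coordinates raise the constant to at most its maximum with $1/\pi^2$.

Second, each $\pi_j$ may be log-concave and depend on all coordinates. The Poincaré constant of a log-concave measure is at most $C$ times the largest variance of a $1$-Lipschitz function [21]. Comparison with the uniform measure bounds that variance by $K/(\pi^2w)$, so $\kappa=1+CK/(w\Delta^2)$ suffices.

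### 3.2 Supporting Results

Extend functions on $Q$ to be even and $2$-periodic in each coordinate. With $Z$ a standard Gaussian vector, define
$$H_th(x)=\mathbb E\,h\big(x+\sqrt{2t}\,Z/\pi\big).$$
Then $H_t\psi_k=e^{-t|k|^2}\psi_k$. The operator $H_t$ is self-adjoint and contracts every $L^p$ norm. Let $\Pi$ be the orthogonal projection onto $\mathcal V_T$.

**Lemma 1 (Smoothing).** *The following hold for every $t>0$, every scalar or vector-valued Lipschitz $u$, and every measurable $h$ with $|h|\le1$.*

*(a) $\|u-H_tu\|_2\le\sqrt t\,\|\nabla u\|_2/\pi$. If $U$ is uniform on $Q$ and $U'=U+\sqrt{2t}Z/\pi$, then $\mathbb E|u(U)-u(U')|^2\le2t\|\nabla u\|_2^2/\pi^2$.*

*(b) $\|(I-\Pi)H_th\|_2\le e^{-tT}$. Also $\|\nabla(I-\Pi)H_tu\|_2\le e^{-tT}\|\nabla u\|_2$ and $\|\nabla\Pi H_tu\|_2\le\|\nabla u\|_2$.*

*(c) $|\nabla H_tu|^2\le H_t|\nabla u|^2$. For scalar $h$, the function $H_th$ is $\sqrt{\pi/t}$-Lipschitz.*

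*(d) For scalar $h$, we have $(H_th)^2=H_{t/2}h'$ for some $h'$ with $|h'|\le1$.*

*(e) Under Assumption 1, $\|f-H_tf\|_1\le2C_\alpha t^{\alpha/2}$.*

*Proof.* The fields $\nabla\psi_k/(\pi|k|)$, $k\neq0$, are orthonormal. Integration by parts and Bessel's inequality give $\pi^2\sum_k|k|^2|u_k|^2\le\|\nabla u\|_2^2$, where $u_k=\int u\psi_k$. Parts (a) and (b) follow by expanding in the basis. For (a), use $(1-e^{-x})^2\le1-e^{-x}\le x$ and $\mathbb E|u(U)-u(U')|^2=2\langle u,u-H_tu\rangle$.

The first claim of (c) is Jensen's inequality. For the second, the derivative of $H_th$ in a unit direction $e$ is $\frac{\pi}{\sqrt{2t}}\mathbb E[h(x+\sqrt{2t}Z/\pi)\langle Z,e\rangle]$.

For (d), write the square using two independent Gaussian shifts. Their half-sum and half-difference are independent, and each is distributed as $\sqrt tZ/\pi$. So we may take
$$h'(y)=\mathbb E\big[h(y+\sqrt tZ/\pi)\,h(y-\sqrt tZ/\pi)\big],$$
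which is again even and periodic in each coordinate.

For (e), let $f_t(x)=\min_{y\in Q}\{f(y)+C_\alpha t^{(\alpha-1)/2}|x-y|\}$. This function is $C_\alpha t^{(\alpha-1)/2}$-Lipschitz, and $0\le f-f_t\le C_\alpha t^{\alpha/2}$. Thus $|(I-H_t)(f-f_t)|\le C_\alpha t^{\alpha/2}$. Apply (a) to $f_t$. □

For a finite measure $P$, let $\mathcal Z(P)=\{\int\Psi\,d\nu:0\le\nu\le P\}$. The next lemma controls all subsets of a sample at once, which is how we handle deletions.

**Lemma 2 (Moments of subsamples).** *Let $P_n$ be the empirical measure of $n$ i.i.d. points from a probability measure $P$ on $Q$. With probability at least $1-\delta$, the Hausdorff distance between $\mathcal Z(P_n)$ and $\mathcal Z(P)$ is at most $R(4+\sqrt{\log(1/\delta)})/\sqrt n$.*

*Proof.* The set $\mathcal Z(P)$ is compact and convex, with support function $a\mapsto\int\langle a,\Psi\rangle_+dP$. The distance therefore equals $\sup_{|a|\le1}|\int\langle a,\Psi\rangle_+\,d(P_n-P)|$. Symmetrization and the contraction inequality bound its expectation by $4R/\sqrt n$. Changing one point changes it by at most $R/n$, so the bounded differences inequality finishes the proof. See [6] for these inequalities. □

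### 3.3 Guarantees on the Density

Some inserted points survive trimming. A single application of Cauchy–Schwarz would bound their effect by about $\sqrt{KE}$. We obtain a linear bound, free of $K$, by applying it repeatedly while halving the smoothing time.

**Lemma 3 (Surviving outliers).** *Let $\nu\ge0$ be a measure of mass at most $E$, and let $u$ be a function with $|u|\le K$ and $|\int\Psi\,d\nu-\int\Psi u|\le4\tau$. Then $\|H_tu\|_1\le17(E+\zeta)$.*

*Proof.* Put $b=E+\zeta$ and
$$N(t')=\|H_{t'}u\|_1=\sup_{|h|\le1}\int(H_{t'}h)\,u .$$
Fix $t'\ge t/J$ and $|h|\le1$. Let $a=H_{t'}h$ and $p=\Pi a$. Then $\|p\|_2\le1$ and $\|a-p\|_2\le\gamma$, so $\|a^2-p^2\|_1\le2\gamma$. Moreover $p^2\in\mathcal V_{4T}$ and $\|p^2\|_2\le\|p\|_\infty\le R$. By Lemma 1(d) and (1),
$$\int p^2d\nu\le\int a^2u+2K\gamma+4\tau R\le N(t'/2)+b .$$
Consequently,
$$\int au\le\int p\,d\nu+K\gamma+4\tau\le\sqrt{b\,(N(t'/2)+b)}+b .$$
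Thus $x(t')=1+N(t')/b$ satisfies
$$x(t')\le2+\sqrt{x(t'/2)}\le3\sqrt{x(t'/2)}.$$
Iterating $\log_2J$ times and using $N\le K$ gives $x(t)\le9(1+K/\zeta)^{1/J}\le18$. □

**Theorem 1.** *Suppose that Assumption 1 holds and $n\ge n_0$. With probability at least $1-\delta$, simultaneously for all $E$ and all $E$-contaminations $X'$, Algorithm 1 returns $\widehat f$ with*
$$\|\widehat f-f\|_1\le20(E+\zeta).$$

*Proof.* Let $P_n$ be the empirical measure of $X$. By Lemma 2, with probability at least $1-\delta$, the set $\mathcal Z(P_n)$ is within Hausdorff distance $\tau$ of $\mathcal Z(f\,dx)$, and $\mathcal Z(KP^U)$ is within $\tau$ of $\mathcal Z(K\,dx)$. We work on this event. By the *moments* of a measure or function we mean its integral against $\Psi$.

Let $\omega_0$ give weight $1/\max(n,|X'|)$ to each undeleted point of $X$. Then $\omega_0\le P_n$, $\omega_0\le P'$ and $\omega_0(Q)\ge1-E$. Since $f\le K$, the moments of $\omega_0$ are within $2\tau$ of $\mathcal Z(KP^U)$. So $\omega_0$ is feasible, and the computed measure has $\omega(Q)\ge1-E-\zeta$.

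Write $\omega=\omega_1+\nu$, where $\omega_1=\min(\omega,\omega_0)$. Since $\nu\le P'-\omega_0$, we have $\nu(Q)\le E$ and $\omega_1(Q)\ge1-2E-\zeta$.

By feasibility, the moments of $\omega$ are within $3\tau$ of those of a function $0\le v\le K$. Since $\omega_1\le P_n$, its moments are within $\tau$ of those of a function $0\le v_1\le f$. The constant function is an entry of $\Psi$, so
$$\|f-v_1\|_1=1-\int v_1\le2E+\zeta+\tau .$$
Lemma 3 applies to $\nu$ and $u=v-v_1$. Expanding in the basis gives $\|\widehat f-H_tv\|_2\le3\tau+K\gamma$. Therefore
$$\begin{aligned}\|\widehat f-f\|_1&\le\|\widehat f-H_tv\|_1+\|H_tu\|_1+\|H_t(v_1-f)\|_1+\|H_tf-f\|_1\\&\le(3\tau+K\gamma)+17(E+\zeta)+(2E+\zeta+\tau)+\zeta ,\end{aligned}$$
which is at most $20(E+\zeta)$ by (1). □

### 3.4 Guarantees on Clusters

Throughout this subsection, Assumptions 1–3 hold and $\|\widehat f-f\|_1\le\xi$ for some $\xi\ge20\zeta$. Then $0\le g,\rho\le K$ and $\|g-\rho\|_1\le\xi$.

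The function $e\mapsto\min\{e,\sqrt{we}\}$ is concave and $1$-Lipschitz on $[0,\infty)$. Hence $S$ is concave, and Lidskii's eigenvalue inequality [3] gives
$$|S(M)-S(M')|\le\|M-M'\|_* . \tag{2}$$
Put $S^*=\sum_j\sqrt{ww_j}$. We first show that the objective can come close to $S^*$.

**Lemma 4 (A good embedding exists).** *Some feasible $\phi^\circ$ has $\Phi_g(\phi^\circ)\ge S^*-97\kappa\xi-520\kappa\zeta$.*

*Proof.* Define $\chi:Q\to\mathbb R^m$ by
$$\chi_j(x)=\min\{1,(2-4\operatorname{dist}(x,C_j)/\Delta)_+\}.$$
The sets $\{\chi_j>0\}$ are disjoint. Hence $|\chi|\le1$, and $\Delta^2|\nabla\chi|^2\le16$ almost everywhere. Also $\nabla\chi=0$ where $d(x):=\operatorname{dist}(x,L)<\Delta/4$. Since $M_\rho(\chi)=\operatorname{diag}(w_j)$, we have $S(M_\rho(\chi))=S^*$.

Let $\theta=H_t\chi$ and $\phi^\circ=\Pi\theta$. This map is feasible because $\|\phi^\circ\|_2\le1$. By Lemma 1(a,b),
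$$\|\phi^\circ-\chi\|_2\le\frac{4\sqrt t}{\pi\Delta}+\gamma\le\frac{2\zeta}K,\qquad \Delta\|\nabla\phi^\circ-\nabla\theta\|_2\le4\gamma\le\frac\zeta K .$$
Both $\|\nabla\phi^\circ\|_2$ and $\|\nabla\theta\|_2$ are at most $4/\Delta$. Cauchy–Schwarz now gives
$$\int\|\phi^\circ\phi^{\circ\top}-\chi\chi^\top\|_*\le\frac{4\zeta}K,\qquad \Delta^2\int\big||\nabla\phi^\circ|^2-|\nabla\theta|^2\big|\le\frac{8\zeta}K . \tag{3}$$

By (2) and (3), $S(M_g(\phi^\circ))\ge S^*-\xi-4\zeta$. Lemma 1(c) gives $\Delta^2|\nabla\theta|^2\le16$, so (3) also gives $\mathcal P(\phi^\circ)\le12\kappa\zeta$.

To bound the energy, use Lemma 1(c), Markov's inequality, and Lemma 1(a) for the $1$-Lipschitz function $d$:
$$\mathcal E_\rho(\theta)\le16\kappa K\,\mathbb P\big(U\in L,\ d(U')\ge\Delta/4\big)\le16\kappa K\cdot\frac{16}{\Delta^2}\cdot\frac{2t}{\pi^2}\le64\kappa\zeta .$$
Hence
$$\mathcal E_g(\phi^\circ)\le\mathcal E_\rho(\theta)+16\kappa\xi+8\kappa\zeta\le16\kappa\xi+72\kappa\zeta.$$
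Substituting the three bounds into $\Phi_g$ proves the claim. □

Next we show that every nearly optimal embedding reveals the clusters. Given $\phi$, let $\bar\phi=\phi/\max(1,|\phi|)$ and define
$$a_j=\int\bar\phi\,d\pi_j,\qquad V=\sum_j\int_{C_j}|\bar\phi-a_j|^2\rho,\qquad \Gamma=S^*-S\Big(\sum_jw_ja_ja_j^\top\Big).$$

**Lemma 5 (Good embeddings separate the clusters).** *Every Lipschitz $\phi$ satisfies*
$$\Phi_g(\phi)\le S^*-\Gamma-V+97\kappa\xi+10s .$$
*Moreover $\Gamma\ge0$, and $\Gamma\ge w/4$ if $|a_i-a_j|\le1/4$ for some $i\ne j$.*

*Proof.* We first bound $V$. Apply Assumption 3 to $\cos\langle z,\bar\phi\rangle$ and $\sin\langle z,\bar\phi\rangle$, add the two inequalities, and average over a standard Gaussian vector $z$. For independent $x,y\sim\pi_j$, this gives
$$\mathbb E\big[1-e^{-|\bar\phi(x)-\bar\phi(y)|^2/2}\big]\le\kappa\Delta^2\int|\nabla\bar\phi|^2d\pi_j+2s .$$
Since $1-e^{-q/2}\ge q/5$ for $0\le q\le4$, the left side is at least $\frac25\int|\bar\phi-a_j|^2d\pi_j$. Projection onto the unit ball is $1$-Lipschitz, so $|\nabla\bar\phi|\le|\nabla\phi|$. Multiplying by $w_j$ and summing, with $\sum_j w_j\le1$, gives
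$$V\le3\mathcal E_\rho(\phi)+5s. \tag{4}$$

The penalty lets us pass from $g$ to $\rho$. Indeed,
$$\|M_g(\phi)-M_\rho(\bar\phi)\|_*\le\int(|\phi|^2-1)_+\,g+\int|g-\rho|\le\mathcal P(\phi)+\xi,$$
$$|\mathcal E_g(\phi)-\mathcal E_\rho(\phi)|\le\kappa\int\Delta^2|\nabla\phi|^2\,|g-\rho|\le16\kappa\xi+\mathcal P(\phi).$$
The matrix $M_\rho(\bar\phi)-\sum_jw_ja_ja_j^\top$ is positive semidefinite with trace $V$. Together with (2), these facts give
$$\Phi_g(\phi)\le S^*-\Gamma+V+97\kappa\xi-6\mathcal E_\rho(\phi).$$
The first claim now follows from (4).

Let $N$ be the matrix with columns $\sqrt{w_j}a_j$. Since $|a_j|\le1$,
$$S(NN^\top)\le\sqrt w\,\|N\|_*\le\sqrt w\sum_j\sqrt{w_j}=S^*,$$
so $\Gamma\ge0$. Suppose that $|a_i-a_j|\le1/4$ and $w_i\le w_j$. Replacing column $i$ by $\sqrt{w_i}a_j$ changes the nuclear norm by at most $\sqrt{w_i}/4$. Columns $i$ and $j$ then form a matrix of rank at most one, with nuclear norm at most $\sqrt{w_i+w_j}\le\sqrt{w_j}+\sqrt{w_i}/2$. Thus $\|N\|_*\le\sum_l\sqrt{w_l}-\sqrt{w_i}/4$, which gives $\Gamma\ge w/4$. □

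**Lemma 6 (Computation).** *For fixed regularity parameters, both algorithms can be run with a number of arithmetic operations and elementary function evaluations polynomial in $|X'|$ and $n_0$. Step 1 of Algorithm 2 succeeds with probability at least $1-\delta/2$.*

*Proof.* Algorithm 1 solves a second-order cone program of polynomial size.

In Algorithm 2, the objective depends on $W$ only through $G=W^\top W$, which ranges over $\{G\succeq0,\ \operatorname{tr}G\le1\}$. Both $|\phi(x)|^2$ and $|\nabla\phi(x)|^2$ are linear in $G$. With $\Sigma=\int\Psi\Psi^\top g$, we have $S(M_g(\phi))=S(\Sigma^{1/2}G\Sigma^{1/2})$. Thus $\Phi_g$ is concave in $G$, and it remains so when the integrals are replaced by averages over uniform random points.

By (2), replacing $\Sigma$ by its estimate changes the first term by at most the operator norm of the estimation error. The other integrands are bounded and Lipschitz in $G$, with constants polynomial in $n_0$, and $G$ has at most $R^4$ entries. Hoeffding's inequality and a union bound over a net show that polynomially many random points approximate $\Phi_g$ uniformly within $\zeta/3$, with probability at least $1-\delta/2$.

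The ellipsoid method [11] maximizes the approximation within $\zeta/3$ in polynomial time, and we take $W=G^{1/2}$. The remaining steps are clearly polynomial. □

**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $\|\widehat f-f\|_1\le\xi$ with $\xi\ge20\zeta$, and that $\kappa\xi+s\le cw$. With probability at least $1-\delta$, Algorithm 2 returns exactly $m$ clusters and*
$$\operatorname{err}(\widehat{\mathcal C})\le C(\kappa\xi+s).$$

*Proof.* When step 1 succeeds, Lemmas 4 and 5 give
$$\Gamma+V\le194\kappa\xi+521\kappa\zeta+10s\le221\kappa\xi+10s .$$
For small enough $c$, this implies $\Gamma<w/4$ and $V/r^2+\xi\le w/4$. In particular, the $a_j$ are more than $1/4$ apart.

Let $B_j=\{x\in C_j:|\bar\phi(x)-a_j|\le r\}$ and $B_0=Q\setminus\bigcup_{j\ge1}B_j$. Markov's inequality gives $\int_{B_0}\rho\le V/r^2$. Hence $\int_{B_0}g\le w/4$, and $\int_{B_j}g\ge3w/4$ for $j\ge1$. Since $m\le1/w$, Hoeffding's inequality shows that the weights in step 2 estimate all these integrals within $w/8$, with probability at least $1-\delta/2$.

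On this event, each $B_j$ with $j\ge1$ contains some $y_i$, and the image of every such $y_i$ is a core-point. The points from $B_0$ have total weight below $w/2$, so every core-point is within $3r$ of some $a_j$. Core-points near the same $a_j$ are within $6r$ of each other. Those near different centers are more than $1/4-6r>6r$ apart. There are therefore exactly $m$ components, which we index so that $|z_j-a_j|\le3r$.

If $x\in B_j$ with $j\ge1$, then $\bar\phi(x)$ is within $4r$ of $z_j$ and more than $1/4-4r>4r$ from every other $z_i$. Let $\widehat L=\{\widehat f>\lambda\}$. On $L\triangle\widehat L$ we have $|f-\lambda|\le|f-\widehat f|$. Thus
$$\operatorname{err}(\widehat{\mathcal C})\le\int_{L\triangle\widehat L}|f-\lambda|+2\int_{B_0}\rho\le\xi+2V/r^2\le C(\kappa\xi+s).\qquad\square$$

## 4 RATES OF CONSISTENCY

We combine the two stages and then show that the result is essentially the best possible.

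### 4.1 Upper bound

**Theorem 3 (Dimension-free robustness).** *There are universal constants $c,C$ such that the following holds. Suppose that Assumptions 1–3 hold. Let $0<\eta\le1/2$, set $\zeta=c\min(\eta,w)/\kappa$, and let $n\ge n_0$. Suppose that $X'$ is an $E$-contamination of $X$ with*
$$\kappa E+s\le cw .$$
*Then, with probability at least $1-2\delta$, Algorithms 1 and 2 return exactly $m$ clusters and*
$$\operatorname{err}(\widehat{\mathcal C})\le C(\kappa E+s)+\eta .$$
*The algorithms do not use $E$, $s$ or $m$. Moreover,*
$$n_0\le D^{A\eta^{-2/\alpha}\log^2(1/\eta)}\log(2/\delta),$$
*where $A$ depends only on $K,C_\alpha,\alpha,\Delta,w,\kappa$. For fixed values of these parameters, the running time is polynomial in $n$.*

*Proof.* Apply Theorem 1, and then Theorem 2 with $\xi=20(E+\zeta)$. With the regularity parameters fixed, $1/t=O(\eta^{-2/\alpha})$ and $J=O(\log(1/\eta))$. Hence $T=O(\eta^{-2/\alpha}\log^2(1/\eta))$, and $R\le D^{6T}$ gives the bound on $n_0$. Lemma 6 gives the running time. □

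**Remark 2.** The quantities $D,K,C_\alpha,\alpha$ affect only the sample size and running time. If $K$ or $C_\alpha$ grows with $D$, the robustness bound is unchanged, although $n_0$ need not be polynomial in $D$. For fixed $D$, the second expression in the definition of $R$ makes $n_0$ polynomial in $1/\eta$.

**Remark 3.** Suppose also that $\operatorname{vol}\{|f-\lambda|\le u\}\le C'u^{1/\beta}$ for all $u>0$. This margin condition plays the role of the curvature condition in [14]. The wrongly clustered region then has volume at most $C'u^{1/\beta}+\operatorname{err}(\widehat{\mathcal C})/u$ for every $u$. For $s=0$, optimizing gives volume $O((\kappa E+\eta)^{1/(1+\beta)})$, with an exponent free of $D$.

One motivation in [14] is to assure contributors that their data will have little influence on the result. Because Theorem 1 is linear in $E$, it combines with sample-and-aggregate [23] to give such an assurance on every dataset.

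**Corollary 1 (Privacy).** *Regard datasets as lists of length $n$, and let the adversary replace at most $En$ entries. For each $\epsilon\in(0,1]$ there is an $\epsilon$-differentially private algorithm with the clustering guarantee of Theorem 3, under the same assumptions and up to universal constants. Its required sample size is polynomial in $n_0$ and $1/\epsilon$, and its running time is polynomial in $n$.*

*Proof.* Split the list into $B=\lceil2R^3\log(2R^2/\delta)/(\epsilon\zeta)\rceil$ equal batches. Discarding a remainder at most doubles $E$. Run Algorithm 1 on each batch with confidence parameter $\delta/(2B)$, and average the estimates.

Each coefficient vector has $\ell_1$ norm at most $R^2$. Adding independent Laplace noise of scale $2R^2/(B\epsilon)$ to the averaged coefficients is therefore $\epsilon$-private [9]. With probability at least $1-\delta/2$, the noise has $L^2$ norm at most $\zeta$.

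The contamination fractions of the batches average to at most $2E$. By Theorem 1 and the triangle inequality, the total $L^1$ error is at most $40E+21\zeta$ with probability at least $1-\delta$. Algorithm 2 is post-processing, and Theorem 2 applies. □

### 4.2 Lower bound with no contamination

Fix $\alpha$. Let $\mathcal F(\kappa,w)$ be the class of densities satisfying Assumptions 1–3 with
$$\lambda=\tfrac12,\qquad K=5,\qquad C_\alpha=30,\qquad\Delta=\tfrac15,\qquad s=0 .$$
From now on, $w\le1/20$ and $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large universal constant. Estimators may be randomized and computationally unbounded.

**Theorem 4.** *Let $q\ge C$ be an integer, $D\ge16q^2$ and $n\le D^{q/4}$. For every estimator there is an $f\in\mathcal F(\kappa,w)$ on which, given $n$ clean samples, its error is at least $cq^{-\alpha/2}$ with probability at least $1/2$.*

*Proof.* Write $x=(x_1,x')$. For a continuous $\theta:[0,1]^{D-1}\to[\frac14,\frac34]$ with mean $\frac12$, and $0<a\le\frac12$, define
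$$f_\theta(x)=\tfrac12+16(\tfrac14-x_1)_++a\,(\theta(x')-x_1). \tag{5}$$
This is a density bounded by $5$. Its only cluster is $\{x_1<\theta(x')\}$, which has excess mass at least $1/2$.

We check Assumption 3. The function $\rho$ is nonincreasing in $x_1$, is at most $5$, and is at least $2$ on $Q_0=\{x_1\le1/8\}$. For $y\le1/8$, integrating along the first coordinate therefore gives
$$(u(x)-u(y,x'))^2\rho(x)\le\tfrac52\int_0^1|\partial_1u(z,x')|^2\rho(z,x')\,dz .$$
Let $\bar u$ be the mean of $u$ on $Q_0$. Averaging over $y$ and using the Poincaré inequality on the box $Q_0$ yields
$$\int(u-\bar u)^2\rho\le5\int|\nabla u|^2\rho+80\int_{Q_0}(u-\bar u)^2\le10\int|\nabla u|^2\rho .$$
Hence $f_\theta\in\mathcal F(\kappa,w)$ whenever $a\theta$ has $\alpha$-Hölder constant at most $1$.

We choose $\theta$ by smoothing the sign of a random polynomial, in the spirit of [5]. Take $q$ disjoint blocks of $b=\lfloor(D-1)/q\rfloor\ge\max(q,\sqrt D)$ coordinates of $x'$. There are $M=b^q\ge n^2$ indices $k$ with a single $1$ in each block and zeros elsewhere. Summing over these indices, with independent standard Gaussians $\sigma_k$, set
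$$p=M^{-1/2}\sum_k\sigma_k\psi_k,\qquad\theta=\tfrac12+\tfrac14H_{1/q}\operatorname{sign}(p),\qquad a=\tfrac12q^{-\alpha/2}.$$
Reflecting all coordinates of the first block negates $p$, so $\theta$ has mean $1/2$. By Lemma 1(c), $\theta$ is $\sqrt q$-Lipschitz. Since $\min(1,\sqrt q\,z)\le q^{\alpha/2}z^\alpha$ for $z\ge0$, we have $f_\theta\in\mathcal F(\kappa,w)$.

At a fixed $x'$, the variable $p(x')$ is a centered Gaussian with variance $v(x')=M^{-1}\sum_k\psi_k(x')^2$. Independence of the blocks gives $\int v=1$ and $\int v^2=(1+\frac1{2b})^q\le2$. By Hölder's inequality, $\int\sqrt v\ge2^{-1/2}$, so $\mathbb E\|p\|_1\ge\pi^{-1/2}$.

The map $\sigma\mapsto\|p\|_1$ is $M^{-1/2}$-Lipschitz, and $\|p\|_2=|\sigma|/\sqrt M$. Since $M$ is large, Gaussian concentration shows that, with probability at least $3/4$,
$$\|p\|_2\le2,\qquad\langle\theta,p\rangle=\frac{\|p\|_1}{4e}\ge\frac1{44}.$$

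If the estimator returns one set, let $\widehat\theta(x')\in[0,1]$ be the length of its section over $x'$. Otherwise let $\widehat\theta=0$. If the data were uniform and independent of $\sigma$, then $\langle\widehat\theta,p\rangle$ would be conditionally a centered Gaussian of variance at most $1/M$. The actual joint law has density at most $5^n$ with respect to that law. Hence
$$\mathbb P\big(\langle\widehat\theta,p\rangle>\tfrac1{88}\big)\le5^ne^{-M/(2\cdot88^2)}\le\tfrac14 .$$
With probability at least $1/2$, we therefore have $\|\theta-\widehat\theta\|_2\ge1/176$.

Over each $x'$, the wrongly clustered set has length at least $|\theta-\widehat\theta|$, and $|f_\theta-\lambda|\ge a|\theta-x_1|$. The error is thus at least $a\|\theta-\widehat\theta\|_2^2/4$. □

Taking $q$ of order $\eta^{-2/\alpha}$ shows that, for small $\eta$ and large $D$, the exponent in Theorem 3 has the optimal dependence on $\eta$ up to the factor $\log^2(1/\eta)$. This bound concerns locating the clusters. We make no corresponding claim about merely counting them.

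### 4.3 Lower bounds with $E$-fraction contamination

**Theorem 5.** *Fix any $D\ge2$, any $n$, any $0<E<1$ and any estimator.*

*(i) For some $f\in\mathcal F(\kappa,w)$ and some adversary producing $E$-contaminations, the error is at least $c\min(\kappa E,1)$ with probability at least $1/3$.*

*(ii) If $E\ge Cw/\kappa$, then for some such density and adversary, the number of returned clusters is wrong with probability at least $1/3$.*

*Proof.* Suppose that two densities are at total variation distance at most $0.3E$. Couple their samples point by point. By Markov's inequality, the samples differ in at most $En$ positions with probability at least $0.7$. On that event, an adversary can replace the first sample by the second. Since $0.7>2/3$, an estimator that fails with probability below $1/3$ in both situations must have an output that is acceptable for both densities. We construct pairs with no such output.

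Let $\Lambda_I(x)$ be the symmetric tent function of $x_1$ with height one and support $I$. For $0\le b\le a\le1$, put $h=(5-a-3b)/2\in[\frac12,\frac52]$ and
$$f_{a,b}=\tfrac12+h\Lambda_{[0,0.2]}+a\Lambda_{[0.4,0.6]}+h\Lambda_{[0.8,1]}+b\Lambda_{[0,0.6]} .$$
This is a density satisfying Assumption 1, and its clusters are at least $1/5$ apart. The outer tents have mass at least $1/20$, and the middle tent has mass $a/10$. When $b>0$, the last term joins the middle tent to the left one.

Each normalized tent is a product of one-dimensional log-concave laws on intervals of length at most one. Its Poincaré constant is therefore at most $C$. For the joined cluster, write $\Lambda_1,\Lambda_2,\Lambda_3$ for the left, middle and joining tents. Let $u_i$ be the mean of $u$ under the normalization of $\Lambda_i$. Since $\Lambda_1,\Lambda_2\le3\Lambda_3$, Jensen's inequality gives
$$(u_1-u_3)^2\le30\int(u-u_3)^2\Lambda_3\le C\int|\nabla u|^2\Lambda_3 .$$
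Hence $\int(u-u_1)^2\Lambda_3\le C\int|\nabla u|^2\Lambda_3$. On the joined cluster,
$$h\Lambda_1+b\Lambda_3\le\rho\le h\Lambda_1+4a\Lambda_3,$$
so its Poincaré constant is at most $Ca/b$. Thus $f_{a,b}\in\mathcal F(\kappa,w)$ whenever $b>0$ and $\kappa\ge\kappa_0a/b$.

For (i), take $b=\min(E,\kappa_0/\kappa)$ and $a=\kappa b/\kappa_0$. Compare $f_{a,b}$ with its reflection under $x_1\mapsto1-x_1$. Their total variation distance is at most $0.3b$. An output with error below $a/40$ places more than half of each narrow tent in the set matched to its cluster. For the first density, the middle tent must go with the left tent and not with the right one. For the reflection, the opposite must hold. No output does both.

For (ii), take $a=10w$ and $b=\kappa_0a/\kappa$. The densities $f_{a,b}$ and $f_{a,0}$ both belong to $\mathcal F(\kappa,w)$, and they have two and three clusters respectively. Their total variation distance is at most $0.3b$, which is at most $0.3E$ when $E\ge10\kappa_0w/\kappa$. □

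On $\mathcal F(\kappa,w)$, Theorems 3 and 5 therefore determine the largest tolerable contamination as $\Theta(w/\kappa)$. For $E\le cw/\kappa$, they determine the large-sample minimax error as $\Theta(\kappa E)$. Both statements hold uniformly in $D$.

## 5 COMPARISON WITH ROBUST DBSCAN

Robust DBSCAN [14] has parameters $k$ and $\widetilde\varepsilon\ge\varepsilon$. It takes the samples with at least $k$ samples within distance $\widetilde\varepsilon$, and joins those at distance at most $\widetilde\varepsilon$. From each component it keeps the points with at least $k$ samples within distance $\varepsilon$.

Consider the two-cluster density $f_{0,0}\in\mathcal F(\kappa_0,1/20)$. On this density, Theorem 3 tolerates a universal constant fraction of contamination.

**Proposition 1.** *Fix $D\ge4$ and draw $X$ from $f_{0,0}$. With probability tending to one as $n\to\infty$, the following holds for all $k,\varepsilon,\widetilde\varepsilon$. Suppose that Robust DBSCAN on $X$ returns two distinct clusters containing more than two thirds of $X\cap C_1$ and of $X\cap C_2$, respectively. Then they can be merged by inserting at most $(C/D)^{D/2}n$ points.*

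*Proof.* Divide $[0,1]^{D-1}$ into equal cubes of diameter at most one, and consider the columns of $Q$ over them. By the law of large numbers, each of the two returned clusters meets more than half of the columns. So they contain points $x$ and $y$ with $|x-y|\le\sqrt2$. As the clusters are distinct, $\widetilde\varepsilon<\sqrt2$.

Let $v_D\le(2\pi e/D)^{D/2}$ be the volume of the unit ball, and note that $f_{0,0}\le3$. By a union bound, with probability tending to one no two samples are within $n^{-3/D}$ of each other. Hence $\widetilde\varepsilon\ge n^{-3/D}$.

The relative Vapnik–Chervonenkis inequality [6] shows that, with probability tending to one, every ball $B$ contains at most $2n\int_Bf+CD\log n$ samples. Hence $k\le6nv_D\widetilde\varepsilon^{D}+CD\log n$.

Insert $k$ copies of each of at most $\sqrt2/\widetilde\varepsilon$ points along the segment from $x$ to $y$, leaving gaps of at most $\widetilde\varepsilon$. This joins the two components, and it uses at most $6\cdot2^{D/2}v_Dn+o(n)$ points. □

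**Remark 4 (Hausdorff distance).** In (5), take $a=1/2$ and compare $\theta\equiv\frac12$ with
$$\theta(x')=\tfrac12+(\tfrac14-|x'|)_+-(\tfrac14-|x'-\mathbf 1|)_+ ,$$
where $\mathbf 1=(1,\dots,1)$. Both densities lie in $\mathcal F(\kappa,w)$. Their clusters are at Hausdorff distance at least $1/4$, while their total variation distance is at most $4^{1-D}v_{D-1}$. By the coupling in Theorem 5, a contamination fraction $(C/D)^{(D-1)/2}$ forces every estimator to have Hausdorff error at least $1/8$, with probability at least $1/3$, on one of them. So Theorem 3 has no dimension-free analogue in that metric.

## 6 RELATED WORKS

The closest work is [14], which raised the question studied here. Our assumptions replace its curvature condition by quantitative mass and connectivity conditions, and our loss is different, so Theorem 3 does not imply its Hausdorff bound. Rates for clean data appear in [7, 27]. Earlier ways of avoiding the ambient dimension include assuming a low-dimensional manifold [2, 13] and targeting a smoothed density [25].

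Clustering of general shapes with outliers is analyzed in [1, 16], under restrictions on how the outliers are distributed. Bridging attacks on single linkage appear in [4]. Pointwise density estimation under contamination is treated in [19]. Minimum-distance estimators [29] give $L^1$ error linear in the contamination, but are not efficient in general. Efficient high-dimensional robust estimation was developed in [8, 18]. Kothari and Steinhardt [17] robustly cluster mixtures of Poincaré distributions with well-separated means. Our clusters may have equal means and may sit on a background of positive density.

Bizeul and Klartag [5] showed that Lipschitz regression on the cube and under Gaussian measure has sample complexity polynomial in the dimension at fixed accuracy, with matching entropy lower bounds. Our use of low-degree approximation and the idea of Theorem 4 follow that line of work. Klivans, Stavropoulos, Tian and Vasilyan [15] showed that low-degree approximation suffices for supervised learning with error linear in the contamination. They filter the data and control the square of an approximating polynomial on the remaining outliers. Theorem 1 is an unsupervised counterpart, in which the repeated squaring of Lemma 3 gives a nearly optimal exponent.

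Algorithm 2 is related to maximum variance unfolding [28] and to semidefinite programs for planted partitions with expanding parts [20]. The particular spectral objective and slope penalty used here are what give the threshold $w/\kappa$ and the error $\kappa E$ without knowledge of $E$ or of the number of clusters.

## 7 CONCLUSION

For bounded Hölder densities on the cube with separated, well-connected clusters, robustness in excess mass is governed by the mass of the clusters and by their connectivity relative to their separation. The dimension plays no role. With the regularity parameters and the accuracy fixed, the optimal guarantees are attained, up to universal constants, with samples and time polynomial in the dimension. The degree of that polynomial is large and we report no experiments, so finding a practical procedure with comparable robustness remains open.
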